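# Narrow Nearest-Neighbor Boltzmann Machines are Universal, and Their Directed Counterparts are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We exhibit layered architectures that are universal approximators when their connections are undirected, but not at any depth when they are directed. Every layer has as many units as the visible layer, say $n$, and consecutive layers are wired along a fixed graph. We show that the deep Boltzmann machine is universal exactly when this graph is connected. For bounded degree, and in particular for tridiagonal weight matrices, it represents every positive distribution exactly with $O(2^n/n)$ layers, which is optimal. In contrast, for large $n$, deep belief networks wired along paths, cycles, square grids or bounded-degree trees stay at a constant total variation distance from the parity distribution, whatever their depth. The Boltzmann machine approximates parity with $O(n^3)$ layers. We also classify the triangular wirings that give universal Boltzmann machines.

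## 1 Introduction

Can the direction of the connections decide whether a layered network is a universal approximator? For fully connected layers of width $n$ it does not. Deep belief networks (DBNs) of this width approximate every distribution on $n$ bits (Le Roux and Bengio, 2010; Montúfar and Ay, 2011, refining Sutskever and Hinton, 2008). Montúfar (2015) proved the same for their undirected version, the deep Boltzmann machines (DBMs) of Salakhutdinov and Hinton (2009).

The two models differ by a *backward signal*: in a DBM, the lower layers reweight the distribution of the layers above them. Montúfar's proof cancels this signal and then runs the DBN construction. His paper closes by suggesting that the signal might instead be used to obtain a more compact approximator. We ask whether there are architectures on which universal approximation is impossible without it. We show that there are, the simplest being the one where unit $i$ is connected only to units $i-1,i,i+1$ of the adjacent layers.

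It is not clear in advance that such a network should be universal in either version. The constructions above use units that read an entire layer. A local circuit could replace such a unit if it had working memory, but a distribution of full support occupies all states of a layer. In a DBM the backward signal makes up for this. A layer that copies its input can also multiply its probability by a pairwise factor, and these factors accumulate over many layers without being stored in any unit. For the directed network we show that, near the parity distribution, every layer is a parity-preserving permutation followed by noise, and that later layers cannot repair the noise.

We now comment on related results. Montúfar's theorem gives depth of order $2^n/n$ when $n=2^k+k+1$, with $n^2$ connections per layer. We obtain the same order for every $n$ with $3n-2$ connections per layer, so that the total number of connections is $O(2^n)$. De las Cuevas and Cubitt (2016) showed that the planar Ising model with fields simulates all spin systems, using auxiliary spins and no restriction on width. Reinhart and De les Coves (2025) derived from that theory the universality of fully connected DBMs and DBNs of width $n+1$, and in 2026 they separated deep from shallow models in terms of efficiency. Smirnov (2026) used Brouwer's theorem to obtain exact representation by sigmoid belief networks of width $n+1$. Our exactness argument is algebraic. DBMs whose layers are locally connected copies of the visible lattice are used in probabilistic hardware (Chowdhury et al., 2026). We know of no earlier universality theorem for them at width $n$.

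Our construction borrows probability sharing from Sutskever and Hinton (2008) and the cancellation of unwanted factors from Montúfar (2015). It also borrows two devices from quantum circuit synthesis: swap networks (see Kivlichan et al., 2018), and the enumeration of characters by bases and Gray codes (Sun et al., 2021; Yuan et al., 2022).

Section 2 fixes notation and Section 3 states the results. Section 4 describes what a short stack of undirected layers can do. Section 5 assembles these operations into a universal approximator, and Section 6 treats directed networks. Section 7 concludes. The remaining proofs are in the Supplementary Material.

## 2 Definitions

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A *wiring* is a set $P\subseteq[n]^2$ containing all pairs $(i,i)$. The DBM with wiring $P$ and $L\ge1$ hidden layers has joint distributions

$$p(\mathbf x_0,\dots,\mathbf x_L)\propto\exp\Big(\sum_{l<L}\mathbf x_l^\top W_l\,\mathbf x_{l+1}+\sum_{l\le L}b_l^\top\mathbf x_l\Big),\qquad \mathbf x_l\in\{0,1\}^n,$$

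where $W_l(i,j)=0$ for $(i,j)\notin P$. All other parameters are arbitrary real numbers. The case $L=1$ is a restricted Boltzmann machine (RBM).

A *feedforward layer* $K$ with wiring $P$ takes an input $y$ and draws independent bits $x_i$ with $\Pr(x_i=1\mid y)=1/(1+e^{-(Wy+b)_i})$, where $W$ is supported on $P$. In the DBN with wiring $P$, the top two layers form an RBM with this wiring, and each lower layer is drawn from the one above by a feedforward layer.

In both models the *visible distribution* is the marginal of $\mathbf x_0$. A model is a *universal approximator* if its visible distributions are dense among all distributions on $\{0,1\}^n$. This is equivalent to the usual definition by Kullback–Leibler divergence. We write $\|p-q\|$ for total variation distance.

Let $G$ be a graph on $[n]$, and let $N[i]$ consist of $i$ and its neighbors. A network is *wired along $G$* if $P=\{(i,j):j\in N[i]\}$. The path gives tridiagonal weight matrices. We call $G$ *thin* if

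- **(T1)** $|N[i]\cap N[k]|\le2$ for all $i\ne k$, and
- **(T2)** among any three neighbors of a vertex $v$ there are two, $i$ and $k$, with $N[i]\cap N[k]=\{v\}$.

Graphs without cycles of length three or four are thin. So are subgraphs of the square grid, since any three neighbors include two opposite ones.

Finally, let $\chi(x)=(-1)^{x_1+\dots+x_n}$. For $\sigma=\pm1$, the *parity distribution* $\mu_\sigma$ is uniform on $\{\chi=\sigma\}$. Under $\mu_\sigma$, any $n-1$ coordinates are independent and uniform.

## 3 Universal Approximation

Our first main result determines the graphs that give universal Boltzmann machines.

**Theorem 1.** *Let $G$ have $n$ vertices and maximum degree $\Delta$. The DBM wired along $G$ is a universal approximator at some depth if and only if $G$ is connected. More precisely, there is an absolute constant $c_0$ such that, for connected $G$ and*

$$L\ge c_0\,\Delta\,2^n/n,$$

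*every strictly positive distribution is exactly a visible distribution. Universal approximation requires $L\ge(2^n-n-1)/((\Delta+2)n)$.*

The second shows that directing the connections can destroy this property.

**Theorem 2.** *For every $\Delta\ge1$ there is an $n_0$ with the following property. Let $G$ be thin, with $n\ge n_0$ vertices and maximum degree at most $\Delta$. Then every visible distribution $p$ of a DBN wired along $G$, of any depth, satisfies*

$$\|p-\mu_\sigma\|\ge2^{-3\Delta-10},\qquad\sigma=\pm1.$$

For the undirected network, parity is an easy target.

**Proposition 3.** *Let $G$ be connected, with maximum degree $\Delta$. If $p>0$ and $\log p$ has at most $s$ nonzero Fourier coefficients, then the DBM wired along $G$ approximates $p$ arbitrarily well with $O(\Delta(s+1)n^3)$ layers. In particular, $O(\Delta n^3)$ layers suffice for $\mu_\sigma$.*

**Corollary 4.** *With tridiagonal weight matrices and width $n$, the minimal depth of a universal DBM is $\Theta(2^n/n)$. For large $n$, this architecture approximates arbitrarily well, at depth $O(n^3)$, a distribution that is at distance at least $2^{-16}$ from all tridiagonal DBNs of width $n$.*

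Theorem 1 uses both connections $(i,j)$ and $(j,i)$ for each edge. If only one is kept, connectedness is far from sufficient.

**Theorem 5.** *Let $P=\{(i,j):j\in N[i],\ i\le j\}$ for a graph $G$. The DBM with wiring $P$ is a universal approximator at some depth if and only if some vertex of $G$ is adjacent to all others. Otherwise parity is not a limit of visible distributions, even with unbounded depth.*

Thus bidiagonal weight matrices fail for every $n\ge4$. That network is a strip of the square-lattice Ising model, with arbitrary couplings and fields.

## 4 Compositional Structure

In this section we regard a DBM as a product of nonnegative $2^n\times2^n$ matrices. A *transfer matrix* is a matrix

$$T(x,y)=\prod_{(i,j)\in P}A_{ij}(x_i,y_j),\tag{1}$$

where the $A_{ij}$ are positive $2\times2$ matrices. The visible distributions at depth $L$ are the normalizations of the vectors $T_0\cdots T_{L-1}\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Let $\mathcal T_L$ be the closure of the set of products of $L$ transfer matrices. Then $\mathcal T_L\mathcal T_{L'}\subseteq\mathcal T_{L+L'}$.

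The set $\mathcal T_1$ contains (1) for all nonnegative $A_{ij}$. An all-ones factor switches a connection off, and an identity factor forces $x_i=y_j$. So, for a network wired along a path, $\mathcal T_1$ contains the following *elementary matrices*, where the $A_i$ are nonnegative $2\times2$ matrices:

- **(E1)** tensor products $A_1\otimes\dots\otimes A_n$;
- **(E2)** diagonal matrices with entries $\prod_{i<n}A_i(x_i,x_{i+1})$;
- **(E3)** simultaneous exchanges of disjoint pairs of coordinates $(i,i+1)$.

Type (E2) is a pure backward signal. Its downward conditional is the identity, so the same layer would have no effect in a DBN.

We say that a matrix has *cost $d$* if it is a limit of products of $d$ elementary matrices. A vector has cost $d$ if it is a limit of such products applied to $\mathbf 1$. Cost $d$ implies cost $d+1$. Costs add under multiplication, and having cost $d$ is preserved by limits and nonnegative scaling.

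The next statement, proved in the Supplementary Material, reduces all connected graphs to the path.

**Proposition 6.** *If $G$ is connected, its vertices can be numbered so that every matrix of cost $d$ lies in $\mathcal T_{O(\Delta d)}$.*

Write $\delta_x$ for the basis vector of a state $x$, write $x+e_i$ for $x$ with its $i$-th bit flipped, and let square brackets around a condition denote its indicator. Given $i\in R\subseteq[n]$, a pattern $\omega\in\{0,1\}^R$ and $t\ge0$, the *sharing matrix* with control set $R$ is

$$\delta_x\mapsto\delta_x+t\,[x_R=\omega]\,\delta_{x+e_i}.$$

**Proposition 7.** *Fix an interval of $r$ consecutive coordinates. The following matrices have cost $O(r)$:*

1. *every permutation of these coordinates;*
2. *the diagonal matrix $e^Q$, for every polynomial $Q$ of degree at most two in these coordinates;*
3. *every sharing matrix whose control set lies in the interval.*

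*Proof of Proposition 7.* Odd–even transposition sort orders any arrangement of $r$ items in $r$ rounds of disjoint adjacent exchanges (Knuth, 1998, §5.3.4). This gives the first item.

While the interval is being reversed in this way, every two coordinates are adjacent at some moment. Apply their term of $e^Q$ at that moment, using (E2). Afterwards restore the order and apply the affine part of $Q$ using (E1). This gives the second item.

For the third, let $h(x)$ be the Hamming distance between $x$ and $\omega$ on $R\setminus\{i\}$. This function is affine, so $Q(x)=[x_i\ne\omega_i]\,h(x)$ has degree at most two. Let $U$ be the matrix $\delta_x\mapsto\delta_x+t[x_i=\omega_i]\delta_{x+e_i}$, which is of type (E1). Then

$$e^{-\beta Q}\,U\,e^{\beta Q}\,\delta_x=\delta_x+t\,[x_i=\omega_i]\,e^{-\beta h(x)}\,\delta_{x+e_i}.$$

Let $\beta\to\infty$. ∎

So a local network can condition on all $n$ bits without a spare unit. Used on one state at a time, this would give depth $O(n2^n)$. The next section saves a factor $n^2$.

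## 5 Backward Analysis

We fill half of the cube, then half of what remains, and so on. For $0\le j\le n$ let

$$C_j=\{x:x_1=\dots=x_j=1\},\qquad S_j=\{0,1\}^n\setminus C_j.$$

At stage $j<n$, the set $S_j$ is finished and we fill $B_j=C_j\setminus C_{j+1}$. The set $C_{j+1}$ is still empty, so within $C_j$ the coordinate $j+1$ can serve as working memory.

### 5.1 Working inside a subcube

Fix $j$. A matrix $A$ indexed by $C_j$ is *available at cost $d$* if $A=\lim_kA_k$, where for each $k$ some block diagonal matrix

$$D_k\oplus\lambda_kA_k$$

has cost $d$. Here $D_k$ is a positive diagonal matrix indexed by $S_j$, and $\lambda_k>0$. Neither $D_k$ nor $\lambda_k$ has to converge. If we can take $D_k=I$, we call $A$ *cleanly* available. Both notions are preserved by limits, positive scaling and products, with costs adding under products.

The factors $D_k$ and $\lambda_k$ can be canceled higher up in the network.

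**Proposition 8.** *Suppose that every nonnegative vector supported on $S_j$ has cost $d'$. Let $A$ be available at cost $d$, and let $z\in C_j$. Then $u\oplus A\delta_z$ has cost $d'+d+O(n)$ for every nonnegative vector $u$ on $S_j$.*

*Proof of Proposition 8.* First, $u\oplus\lambda\delta_z$ has cost $d'+O(n)$ for every $\lambda>0$. For $j=0$ one matrix of type (E1) suffices. For $j\ge1$ and positive $u$, share from $z+e_1\in S_j$ to $z$, with control set $[n]$. Other vectors $u$ follow by taking limits. Now

$$(D_k\oplus\lambda_kA_k)\,(D_k^{-1}u\oplus\lambda_k^{-1}\delta_z)=u\oplus A_k\delta_z,$$

and we let $k\to\infty$. ∎

Let $j<n$ and $m=n-j-1$. We call $j+2,\dots,n$ the *data coordinates* and identify $B_j$ with $\mathbb F_2^m$. An operator on $\mathbb R^{B_j}$ is called available if it is the restriction of an available matrix that preserves this subspace.

**Proposition 9.** *The following operators on $\mathbb R^{B_j}$ are cleanly available, where $v$ and $w$ denote distinct data coordinates:*

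1. *spreading, $\delta_x\mapsto\delta_x+[x_v=0]\delta_{x+e_v}$, at cost $O(n)$;*
2. *multiplication by $\exp(c(-1)^{x_v})$, for any real $c$, at cost $O(n)$;*
3. *the addition $x_v\leftarrow x_v+x_w$, at cost $O(n)$;*
4. *the addition of $x_w$ to every member of a set of other data coordinates, at cost $O((j+1)n)$.*

*Proof of Proposition 9.* Let $i>j$, and let $f$ be a $\{0,1\}$-valued function of at most two coordinates other than $i$. On $C_j$ define

$$U_i(f,t)\,\delta_x=\delta_x+tf(x)[x_i=0]\,\delta_{x+e_i},\qquad V_i(t)\,\delta_x=\delta_x+t[x_i=1]\,\delta_{x+e_i}.$$

Extended by the identity on $S_j$, each is a product of at most four sharing matrices. Their control sets consist of $[j]$, $i$ and the variables of $f$. So both are cleanly available at cost $O(n)$. Spreading is $U_v(1,1)$.

The matrix

$$Z_i=\lim_{t\to\infty}t^{-1}V_i(t)\,U_i(1,1)$$

performs the assignment $x_i\leftarrow0$. On states with $x_i=0$ we have

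$$Z_i\,U_i(f,t)\,\delta_x=(1+tf(x))\,\delta_x.\tag{2}$$

Taking $i=j+1$ and $f=x_v$ or $f=1-x_v$ gives the second item, up to a scalar.

By (2), on states with $x_i=0$ the product $U_i(f,t)Z_iU_i(1-f,t)$ sends $\delta_x$ to $(1+t)\delta_x$ if $f(x)=0$, and to $\delta_x+t\delta_{x+e_i}$ if $f(x)=1$. Hence

$$\lim_{t\to\infty}t^{-1}\,U_i(f,t)\,Z_i\,U_i(1-f,t)\,Z_i$$

performs the assignment $x_i\leftarrow f(x)$. The third item is the sequence

$$x_{j+1}\leftarrow x_v+x_w,\qquad x_v\leftarrow x_{j+1},\qquad x_{j+1}\leftarrow0.$$

For the fourth item, let the targets be $v_1<\dots<v_k$, and put $R=[j+1]\cup\{w\}$. The operator arises by scaling and limits from the $C_j$-blocks of products $M_k\cdots M_1$. Here each $M_i$ is a product of boundedly many sharing matrices with control sets in $R\cup\{v_i\}$.

To implement such a product, gather the $j+2$ coordinates of $R$ at the left end. Slide them to the right, past one coordinate at a time, and apply $M_i$ when $v_i$ is next to them. By Proposition 7 each step costs $O(j+1)$. Gathering the coordinates and finally restoring their order costs $O(n)$. ∎

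**Proposition 10.** *For every $\phi:B_j\to\mathbb R$, multiplication by $e^\phi$ is available at cost*

$$O\Big(\frac{(j+1)\,n\,2^m}{(m+1)^2}+n^2\,2^{2m/3}\Big).\tag{3}$$

*If $\phi$ has $s$ nonzero Fourier coefficients, it is cleanly available at cost $O((s+1)n^2)$.*

*Proof of Proposition 10.* Write $\phi(x)=\sum_\alpha c_\alpha(-1)^{\alpha\cdot x}$. The constant term contributes a scalar. For any other term, collect $\alpha\cdot x$ in one coordinate by at most $m$ additions, apply the second item of Proposition 9, and undo the additions. This costs $O(n^2)$. It proves the last claim, and also the case $m\le2$.

For $m\ge3$ put $h=\lfloor m/3\rfloor$ and split the data into registers

$$(y,y',y'')\in\mathbb F_2^h\times\mathbb F_2^h\times\mathbb F_2^{m-2h}.$$

Any $h$ consecutive powers of a primitive element of $\mathbb F_{2^h}$ form a basis over $\mathbb F_2$. So the nonzero vectors of $\mathbb F_2^h$ are covered by at most $2^{h+1}/h$ bases. For each ordered pair of these bases, $(\alpha_i)$ and $(\alpha'_k)$, do the following.

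1. With $O(h^2)$ additions, put the values $\alpha_i\cdot y$ in the first register and the values $\alpha'_k\cdot y'$ in the second.
2. Let $\gamma$ run through $\mathbb F_2^{m-2h}$ along a cyclic Gray code, starting and ending at zero. Keep $\alpha_i\cdot y+\gamma\cdot y''$ in position $i$ of the first register. Each change of $\gamma$ is one use of the fourth item of Proposition 9.
3. For each $\gamma$, the $h^2$ characters indexed by $(\alpha_i,\alpha'_k,\gamma)$ are now products of the signs of two coordinates. Apply all terms of $\phi$ belonging to these characters, omitting any applied earlier. This is a single matrix $e^Q$ with $Q$ quadratic, which is available at cost $O(n)$ by Proposition 7.
4. After the cycle, undo step 1.

Altogether there are at most $(2^{h+1}/h)^2\,2^{m-2h}=O(2^m/m^2)$ Gray code steps, each of cost $O((j+1)n)$. The changes of basis cost $O(n2^{2h})$ in total. The only characters missed are those whose index vanishes on the first or the second register. There are at most $2^{m-h+1}=O(2^{2m/3})$ of these, and we apply them one at a time. ∎

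### 5.2 Proof of Theorem 1

Suppose that all nonnegative vectors supported on $S_j$ have cost $d_j$. Since $S_0$ is empty, we can take $d_0=1$. Let $z\in B_j$ have all data coordinates zero. Spreading along each data coordinate turns $\delta_z$ into the indicator of $B_j$, at cost $O(n^2)$. Proposition 10 turns this indicator into any positive vector on $B_j$.

By Proposition 8 and passage to limits, all nonnegative vectors supported on $S_{j+1}=S_j\cup B_j$ have a cost $d_{j+1}$ that exceeds $d_j$ by a term of the form (3). A last use of Proposition 8, with $j=n$, fills the single state of $C_n$.

We have $m+1=n-j\ge n/(j+1)$. Every nonnegative vector therefore has cost

$$O\Big(\frac{2^n}{n}\sum_{j\ge0}\frac{(j+1)^3}{2^j}+n^2\,2^{2n/3}\Big)=O(2^n/n).\tag{4}$$

By Proposition 6, the DBM wired along a connected graph is a universal approximator at depth $O(\Delta2^n/n)$. In the Supplementary Material we show that a further constant factor gives exact representation.

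If $G$ is disconnected, the visible units of different components are independent, so the model is not universal. Finally, the visible distributions are rational functions of the exponentiated parameters. They form a semialgebraic set whose closure has dimension at most the number of parameters, which is at most $L(\Delta+2)n+n$. Universality requires this to be at least $2^n-1$. ∎

## 6 Feedforward Analysis

In this section $G$ is thin, with maximum degree at most $\Delta$, and $n$ is large in terms of $\Delta$. We write states in $\{\pm1\}^n$, so that $\chi(x)=\prod_ix_i$.

Since the depth is unbounded, it is not enough to show that a single layer makes little progress towards parity. We need a measure of distance from parity that no layer can decrease. We begin with deterministic layers.

### 6.1 Rigidity of threshold layers

A *threshold layer* is a map $F:\{\pm1\}^n\to\{\pm1\}^n$ in which each $F_i$ is the sign of an affine function of $y_{N[i]}$, with $\operatorname{sgn}0=1$. Put $\theta=2^{-2\Delta-2}$.

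**Proposition 11.** *If a threshold layer satisfies $\mu_\sigma(\operatorname{im}F)\ge1-\theta/2$ for some $\sigma$, then $F$ is a bijection, and $\chi\circ F$ equals $\chi$ or $-\chi$.*

*Proof of Proposition 11.* Let $y$ be uniformly distributed. Call output $i$ *regular* if $F_i(y)$ is unbiased and is independent of $F_k(y)$ for each $k\ne i$.

An irregular output belongs to a set $I$ of one or two outputs, at distance at most two in $G$, for which $F_I(y)$ is not uniform. The probabilities of $F_I(y)$ are multiples of $\theta$. So some pattern $\omega$ satisfies

$$\Pr(F_I(y)=\omega)\le2^{-|I|}-\theta.\tag{5}$$

*Step 1: there are $O_\Delta(1)$ irregular outputs.* Otherwise we can choose $r=8/\theta^2$ of them at mutual distance at least seven. The corresponding sets $I$ are disjoint and depend on disjoint inputs. Let $Y(x)$ count how many of the $r$ patterns occur in $x$.

For $n>2r$, this count is a sum of independent indicators both for $x\sim\mu_\sigma$ and for $x=F(y)$. The two means differ by at least $\theta r$, and both variances are at most $r/4$. Chebyshev's inequality gives an event $\Omega$ with $\mu_\sigma(\Omega)\ge7/8$ and $\Pr(F(y)\in\Omega)\le1/8$. This contradicts

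$$\Pr(F(y)\in\Omega)\ge2^{-n}|\Omega\cap\operatorname{im}F|\ge\tfrac12\,\mu_\sigma(\Omega\cap\operatorname{im}F)\ge\tfrac12\big(\tfrac78-\tfrac\theta2\big).$$

*Step 2: local structure.* Form the bipartite *dependency graph*, joining each output to the inputs on which it actually depends. A threshold function is increasing or decreasing in each variable, so $\mathbb E[F_iy_v]\ne0$ on every edge $(i,v)$. If outputs $i$ and $k$ share exactly one input $v$, then

$$\operatorname{Cov}(F_i,F_k)=\mathbb E[F_iy_v]\,\mathbb E[F_ky_v]\ne0.$$

By (T1), a regular output therefore shares zero or two inputs with each other output. By (T2), an input joined only to regular outputs has degree at most three, since four outputs in $N[v]$ would include three neighbors of $v$.

The only unbiased increasing Boolean functions of three variables are the coordinates and the majority. So a regular output has degree one or at least three. If it has degree three, it is a majority of three signed inputs.

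Call a component of the dependency graph a *block* if $F$ acts bijectively on it and the product of its outputs is a fixed sign times the product of its inputs. A regular output of degree one forms a block with its input. We claim that the component of an output $i$ is also a block whenever all vertices within distance three of $i$ in the dependency graph have degree three, and all outputs among them are regular.

Let $i$ have inputs $a,b,c$. Each is joined to two further outputs, and each such output is joined to exactly two of $a,b,c$. So there are three further outputs, with input sets

$$\{a,b,d_1\},\qquad\{a,c,d_2\},\qquad\{b,c,d_3\}.$$

No two of these meet in exactly one element, so $d_1=d_2=d_3$. The component thus has four inputs and four outputs.

On this component $F(y)=\operatorname{sgn}(\Gamma y)$, where $\Gamma$ is a $4\times4$ matrix with three entries $\pm1$ and one zero in each row and column. From $\operatorname{maj}(z)=(z_1+z_2+z_3-z_1z_2z_3)/2$ we see that distinct outputs have covariance $(\Gamma\Gamma^\top)_{ik}/4$. Regularity gives $\Gamma\Gamma^\top=\Gamma^\top\Gamma=3I$.

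Hence $\Gamma y$ has squared norm $12$. Exactly one of its entries, say the $k$-th, is $\pm3$, and the others are $\pm1$. So $\Gamma y=F(y)+2F_k(y)e_k$, and

$$\Gamma^\top F(y)=3y-2F_k(y)\,\Gamma^\top e_k$$

has sign vector $y$. Thus $F$ is injective on the component.

The three nonzero summands of $(\Gamma y)_l$ have product $F_l(y)$ for $l=k$, and $-F_l(y)$ otherwise. The product of all twelve summands is therefore $-\prod_lF_l(y)$. It is also a fixed sign times $\prod_vy_v^3=\prod_vy_v$. This proves the claim.

*Step 3: some block exists.* We may assume that no regular output has degree one. Counting edges gives

$$\sum_{\text{outputs}}(\deg-3)+\sum_{\text{inputs}}(3-\deg)=0.\tag{6}$$

By Steps 1 and 2, only $O_\Delta(1)$ terms are negative, and all terms are bounded in terms of $\Delta$. So only $O_\Delta(1)$ terms are nonzero. For large $n$, some output is at distance more than three from all irregular outputs and all vertices of degree other than three. Its component is a block.

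*Step 4: all components are blocks.* The image of $F$ is invariant under flipping one output of a block. This flip exchanges $\mu_+$ and $\mu_-$, so the image misses at most a fraction $\theta/2$ of the whole cube. A pattern satisfying (5) would force it to miss a fraction at least $\theta$. Hence all outputs are regular.

Remove the blocks with one input. Identity (6) holds for what remains, and now it has no negative terms. All remaining degrees are therefore three, and all remaining components are blocks by Step 2. ∎

### 6.2 Proof of Theorem 2

Put $\Lambda=2^{\Delta+4}$ and $\eta=2^{-2\Delta-5}$, and define

$$\Phi(p)=\min_{\sigma=\pm1}\big(\|p-\mu_\sigma\|+\Lambda\,p(\chi\ne\sigma)\big).$$

**Proposition 12.** *Let $K$ be a feedforward layer wired along $G$, and let $s$ be any input distribution. If $\Phi(Ks)\le\eta$, then $\Phi(s)\le\Phi(Ks)$.*

*Proof of Proposition 12.* Let $q=Ks$, and let $\sigma$ attain the minimum in $\Phi(q)$. The layer $K$ applies a threshold layer $F$ and then flips the outputs independently. Output $i$ is flipped with a probability $\epsilon_i(y)\in(0,1/2]$ that depends only on $y_{N[i]}$. The probability of an odd number of flips is

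$$\beta(y)=\tfrac12\Big(1-\prod_i(1-2\epsilon_i(y))\Big)\le\tfrac12,$$

and the probability of at least one flip is at most $2\beta(y)$. Put $\beta^*=\max_y\beta(y)$.

Given $y$, the output has parity $-\sigma$ with probability $\beta(y)$ or $1-\beta(y)$. Hence $\mathbb E_s\beta\le q(\chi\ne\sigma)\le\eta$. The image $F_*s$ of $s$ under $F$ therefore satisfies

$$\|F_*s-\mu_\sigma\|\le\|q-\mu_\sigma\|+2\,\mathbb E_s\beta\le3\eta\le\theta/2.$$

By Proposition 11, $F$ is a bijection that carries some $\mu_\tau$ to $\mu_\sigma$. Consequently

$$\|s-\mu_\tau\|\le3\eta\qquad\text{and}\qquad\|s-\mu_\tau\|\le\|q-\mu_\sigma\|+2\beta^*.\tag{7}$$

Next we compare the average of $\beta$ with its maximum. Let $\rho(y)=\sum_i\epsilon_i(y)$ and $\rho^*=\sum_i\max_y\epsilon_i(y)$. Under $\mu_\tau$ each pattern on $N[i]$ has probability at least $2^{-\Delta-1}$, so $\mathbb E_{\mu_\tau}\rho\ge2^{-\Delta-1}\rho^*$. By concavity and the bound $\beta^*\le\min(\rho^*,1/2)$,

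$$\beta\ \ge\ \frac{1-e^{-2\rho}}2\ \ge\ \frac{\rho}{\rho^*}\cdot\frac{1-e^{-2\rho^*}}2\ \ge\ \frac\rho{\rho^*}\cdot\frac{\min(\rho^*,1/2)}2\ \ge\ \frac{\rho}{\rho^*}\cdot\frac{\beta^*}2.$$

Thus $\mathbb E_{\mu_\tau}\beta\ge2^{-\Delta-2}\beta^*$. With the first inequality in (7), this gives

$$q(\chi\ne\sigma)-s(\chi\ne\tau)=\mathbb E_s[\tau\chi\beta]\ \ge\ \mathbb E_{\mu_\tau}\beta-6\eta\beta^*\ \ge\ 2^{-\Delta-3}\beta^*=\frac{2\beta^*}\Lambda.$$

Together with the second inequality in (7), this proves the claim. ∎

Now suppose that a visible distribution $p$ satisfies $\|p-\mu_\sigma\|<2^{-3\Delta-10}$. Then $\Phi(p)\le(1+\Lambda)\|p-\mu_\sigma\|\le\eta$. Apply Proposition 12 to each feedforward layer, from the bottom upwards. We find that the bottom marginal $s$ of the top RBM satisfies $\|s-\mu_\tau\|\le\eta$ for some $\tau$. Under $s$, the parity rule then predicts $x_1$ from the other coordinates with probability at least $1-\eta$.

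On the other hand, $s$ is a product of factors that each depend on a single set $N[v]$. So an optimal predictor of $x_1$ needs only the coordinates within distance two of vertex $1$. These and $x_1$ number at most $\Delta^2+1<n$, and hence are uniform under $\mu_\tau$. The optimal predictor therefore succeeds with probability at most $1/2+\eta$ under $s$. Since $\eta<1/4$, this is a contradiction. ∎

## 7 Conclusion

At width $n$, undirected connections can make the difference between universality and an error that no depth removes. With fully connected layers, the backward signal can be canceled without losing universality. With nearest-neighbor layers it is what lets the network act on conditions involving all units. It also lets a constant fraction of the connections carry independent parameters, which gives the optimal order of depth.

The results have limits. We give no bounds on the size of the weights, and the constants are not optimized. The proof of Theorem 2 relies on the width being exactly $n$, and it needs some condition on the graph, since fully connected DBNs are universal. Already on a triangle, the threshold layer $F_i=\operatorname{sgn}(y_i-y_j-y_k)$ exchanges $\pm(1,1,1)$ and fixes the other six states, so Proposition 11 fails there. We have not classified the graphs that give universal DBNs.

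## Supplementary Material

### Proof of Proposition 6

We use a classical traversal, which shows that the cube of a connected graph is Hamiltonian (see Karaganis, 1968, for that fact, and Angel and Shinkar, 2016, for a similar use).

Walk around a rooted spanning tree in depth-first order. Number the vertices of even depth at their first visit, and those of odd depth at their last visit. An unnumbered visit at odd depth is followed by a first visit at even depth, which is numbered. Since the parity of the depth alternates, there are never three consecutive unnumbered visits.

The part of the walk between the numbered visits of $i$ and $i+1$ thus contains a path $\pi_i$ of length at most three joining them. Each vertex is visited at most $\Delta+1$ times, so each $\pi_i$ meets at most $8(\Delta+1)$ of these paths. Greedy coloring divides them into $O(\Delta)$ classes of vertex-disjoint paths.

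By (1), $\mathcal T_1$ contains the matrices (E1), the exchanges along any matching of $G$, and the diagonal matrices made of pairwise factors on edges of $G$. For one class, two rounds of exchanges make the endpoints of every path adjacent. One further layer applies the desired factors or exchanges, and two more undo the first two rounds. The factors of a matrix (E2) commute, as do the exchanges of a matrix (E3). So we can treat the classes in succession, using $O(\Delta)$ layers for each elementary matrix. ∎

### Exact representation

Here we complete the proof of Theorem 1. We use two standard facts (Bochnak et al., 1998, Chapter 2). Polynomial images of semialgebraic sets are semialgebraic, and a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

Let $d$ be the cost in (4). Choose $L_0=O(\Delta d)$ such that $\mathcal T_{L_0}$ contains all matrices of cost $d+1$. The set $\mathcal V$ of vectors $T_0\cdots T_{L_0-1}\mathbf 1$ is semialgebraic and dense in the positive orthant. So there is a nonzero polynomial $f$ such that every positive vector $v$ with $f(v)\ne0$ belongs to $\mathcal V$.

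Let $p$ be a positive distribution, and let $L'\ge L_0$. Write $T_\xi$ for a product of $L'$ transfer matrices, where $\xi$ lists the positive entries of all factors in (1). It suffices to find $\xi$ such that $T_\xi$ is invertible, $T_\xi^{-1}p$ is positive, and $f(T_\xi^{-1}p)\ne0$. Then $p\in T_\xi\mathcal V$ is represented exactly at depth $L_0+L'$.

The all-ones matrix is elementary and maps $p$ to $\mathbf 1$. So the vectors $Mp$, with $M$ a product of $d+1$ elementary matrices, are dense in the orthant. Choose one with $f(Mp)\ne0$.

Keep the types of the factors and the exchanges fixed. Then $f(Mp)$ is a nonzero polynomial in the entries of the $2\times2$ matrices $A_i$, which we now allow to be any real numbers. It cannot vanish on the nonempty open set where the $A_i$ in (E2) are entrywise positive and those in (E1) have entrywise positive inverses. We may therefore choose $M$ such that $f(Mp)\ne0$ and $M^{-1}$ is a product of $d+1$ elementary matrices.

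Now $M^{-1}\in\mathcal T_{L'}$, so by continuity the rational function $\xi\mapsto f(T_\xi^{-1}p)$ is not identically zero. Since also $I\in\mathcal T_{L'}$, there is a nonempty open set of $\xi$ on which $T_\xi$ is invertible and $T_\xi^{-1}p$ is positive. The rational function is nonzero somewhere on this set. ∎

### Proof of Proposition 3

The restriction of $\log p$ to each $B_j$ has at most $s$ nonzero Fourier coefficients. By Propositions 9 and 10, a matrix that takes $\delta_z$ to $p|_{B_j}$ is cleanly available at cost $O((s+1)n^2)$, with $z$ as in Section 5.2.

When $D_k=I$, the proof of Proposition 8 uses its hypothesis only for the positive vector $u=p|_{S_j}$. So the stages of Section 5.2 produce $p$ at total cost $O((s+1)n^3)$, and Proposition 6 gives the depth. Finally, $\mu_\sigma$ is the limit as $t\to\infty$ of the distributions proportional to $e^{t\sigma\chi}$, for which $s\le2$. ∎

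### Triangular wirings

*Proof of Theorem 5.* Call $e^Q$ a *$G$-diagonal matrix* if $Q$ has degree at most two and its pair terms lie on edges of $G$. A *one-site matrix* acts on one coordinate and as the identity on the others. By (1), $\mathcal T_1$ contains all $G$-diagonal matrices and all nonnegative one-site matrices.

Suppose first that $i$ is adjacent to all other vertices. The polynomial $Q$ in the third part of the proof of Proposition 7 has only pair terms involving $i$. So $\mathcal T_3$ contains every sharing matrix in direction $i$.

Start with a small multiple of the indicator of $\{x_i=0\}$. Share a freely chosen amount from each state $x$ of this set to $x+e_i$, and then apply the one-site assignment $x_i\leftarrow0$. This produces any positive vector on $\{x_i=0\}$. A second round of sharing produces any positive vector on the cube. The depth is $O(2^n)$.

Now suppose that $N[i]\ne[n]$ for all $i$. Every transfer matrix is a product of positive one-site matrices and $G$-diagonal matrices. Indeed, for $i=1,\dots,n$ in turn, we replace $y_i$ by $x_i$ using $A_{ii}$ and then multiply by the factors $A_{ij}(x_i,y_j)$ with $j>i$.

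Assume that some $v=T_0\cdots T_{L-1}\mathbf 1$ has $\ell_1$-distance less than $1/4$ from the indicator of the even states. The case of the odd states is symmetric. After a small perturbation, all one-site factors are invertible. By Gaussian elimination, each is then a product of a positive diagonal matrix, nonnegative unipotent triangular matrices, and possibly a bit flip.

Call a matrix $M$ a *shear* in direction $i$ if

$$(Mu)(x)=u(x)+g(x)\,u(x+e_i),$$

where $g\ge0$ depends only on $x_{N[i]}$ and vanishes on $\{x_i=0\}$ or on $\{x_i=1\}$. The unipotent factors are shears. Conjugation by a bit flip or a $G$-diagonal matrix takes shears to shears. Moving the flips and diagonal matrices to the right, we obtain

$$v=M_R\cdots M_1v_0,\qquad v_0=e^Q\mathbf 1,$$

with shears $M_r$ and a $G$-diagonal matrix $e^Q$. The vectors $v_r=M_r\cdots M_1v_0$ increase entrywise with $r$. We show by downward induction on $r$ that

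$$\sum_{x\text{ even}}(v-v_r)(x)\le\sum_{x\text{ odd}}(v-v_r)(x).\tag{8}$$

This is clear for $r=R$. Suppose that it holds for some $r\ge1$. The right side is less than $1/4$. So $v_r$ exceeds $1/2$ on even states and is less than $1/4$ on odd states.

Let $M_r$ have direction $i$, and choose $k\notin N[i]$. A shear does not change the entries from which it draws, so

$$(v_r-v_{r-1})(x)=g(x)\,v_r(x+e_i).$$

At an even state $x$ this increment is at most $g(x)/4$. At the odd state $x+e_k$ it is at least $g(x)/2$, because $g(x+e_k)=g(x)$. Summing over even $x$ gives (8) for $r-1$.

By (8) for $r=0$, the vector $v_0$ exceeds $1/2$ on even states and is less than $1/4$ on odd states. Hence $\sum_x\chi(x)Q(x)>0$. But no term of $Q$ involves all $n$ variables: for $n\ge3$ this follows from the degree, and for $n=2$ the graph has no edge. So the sum is zero, a contradiction. ∎
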